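# PCA with Outliers on 0/1 Data: A Cubic Exponent in the Dimension Is Optimal under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** In PCA with outliers, one discards $k$ of $n$ points in $\mathbb R^d$ so that the rest lie as close as possible to an $r$-dimensional subspace. Fomin, Golovach, Panolan and Simonov solve this problem in time $n^{O(d^2)}$. If all features are binary, there are at most $2^d$ different points, and their algorithm can be run in time $2^{O(d^3)}n^{O(1)}$. Their lower bound needs large integers and does not apply to such data.

We prove that the cubic exponent is optimal. Unless the Exponential Time Hypothesis (ETH) fails, no exact algorithm runs in time $2^{o(d^3)}n^{O(1)}$. This holds even when $r=\lfloor d/2\rfloor$, the points are distinct vertices of the cube, and at most 1% of them are outliers.

More generally, for $2\le r<d$ and points with at most $s$ ones, where $s$ is at least an absolute constant, the optimal exponent is $\Theta(r(d-r)\,s\log(2d/s))$. For $(1+\varepsilon)$-approximation with $2\le r\le d/2$ and $2^{-d}\le\varepsilon\le d^{-C}$, where $C$ is an absolute constant, it is $\Theta(rd\log(1/\varepsilon))$. These lower bounds assume ETH and a mild regularity of the parameters as functions of $d$.

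## 1 Introduction

**Problem statement and motivation.** A few corrupted observations can turn the principal components of a data set in an arbitrary direction. One remedy is to choose the observations to discard together with the subspace. Fomin, Golovach, Panolan and Simonov [6] study the following formulation.

> **PCA with Outliers**
>
> *Input:* A matrix $M\in\mathbb R^{n\times d}$ and integers $r$ and $k$.
>
> *Task:* Minimize $\|M-L-S\|_F^2$ over matrices $L$ of rank at most $r$ and matrices $S$ with at most $k$ non-zero rows.

They reduce the problem to $n^{O(d\min(r,d-r))}$ instances of ordinary PCA. They also show that, under ETH, it has no constant-factor approximation in time $f(d)|M|^{o(d)}$.

Their hard instances consist of integers of widely different magnitudes. Many data sets contain no large numbers at all: questionnaires, purchase records and presence–absence tables have entries $0$ and $1$. On such data the problem is fixed-parameter tractable in $d$, so the lower bound of [6] cannot extend to it. Indeed, merging equal rows in their algorithm gives running time $2^{O(d^3)}n^{O(1)}$.

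This bound looks wasteful. It uses nothing about the cube except its number of vertices, and $0/1$ vectors span only $2^{O(d^2)}$ different subspaces. We ask how far it can be improved.

**Related work.** The task of finding a subspace that contains the inliers exactly is known as robust subspace recovery; Hardt and Moitra [8] give algorithms and hardness results for it. Bhaskara and Kumar [2] and Deshpande and Pratap [5] give bicriteria approximations for the noisy problem. Dahiya, Fomin, Panolan and Simonov [4] continue the work of [6] with fixed-parameter and approximation algorithms. To our knowledge, the published lower bounds in terms of the dimension have the form $f(d)|M|^{o(d)}$, and none determines the dependence on $d$ for bounded entries.

An analogous question has been answered for integer programming. Knop, Pilipczuk and Wrochna [11] show that the known dependence on the number of constraints is optimal even for $0/1$ constraint matrices.

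**Our results.** We show that only the constant in the exponent can be improved. The table lists running times for $0/1$ matrices, up to factors polynomial in $n$. The lower bounds assume ETH and the regularity condition stated in Section 3. Here $s_0$ and $C$ are absolute constants.

| Task | Range | Time |
|---|---|---|
| Exact solution | $1\le r<d$ | $2^{\Theta(d\,r(d-r))}$ |
| Exact solution, distinct rows with at most $s$ ones | $2\le r<d$, $\ s_0\le s\le d$ | $2^{\Theta(r(d-r)\,s\log(2d/s))}$ |
| $(1+\varepsilon)$-approximation | $2\le r\le d/2$, $\ 2^{-d}\le\varepsilon\le d^{-C}$ | $(1/\varepsilon)^{\Theta(rd)}$ |

Thus fitting a line or a hyperplane takes time $2^{\Theta(d^2)}$, and fitting a subspace of half the dimension takes time $2^{\Theta(d^3)}$. The last row explains the third factor of $d$. For $r=\lfloor d/2\rfloor$, computing $b$ bits of the optimum takes time $2^{\Theta(bd^2)}$ throughout the range $C\log_2 d\le b\le d$.

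Distinct rows number at most $2^d$, so the bound $n^{O(d^2)}$ of [6] cannot be replaced by $n^{o(d^2)}$ even on subsets of the cube. We do not treat rank one with distinct or sparse rows, and we prove no lower bound for constant-factor approximation.

The upper bounds use known methods, and the contribution is the lower bound. It must encode $\Omega(d^3)$ independent choices in $d$ binary columns. Writing every entry of an integer matrix in binary would multiply the dimension by the length of the entries, so we need something more economical.

We store the choices in a small rotation of a reference subspace. The rotation has $\Theta(d^2)$ free coordinates, and each carries $\Theta(d)$ bits. A candidate outlier tests at most four of these coordinates against one long number, and all candidates write their numbers in the same columns. The other coordinates of the rotation are held fixed by additional rows. For this purpose we show that any integer symmetric matrix with moderately large entries is, up to harmless terms, the Gram matrix of distinct $0/1$ vectors.

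## 2 Algorithms for 0/1 data

### 2.1 Preliminaries

Throughout, $1\le r<d$. We write $\Pi_U$ for the orthogonal projector onto a subspace $U$, $\mathbf 1$ for the all-ones vector, and $J=\mathbf 1\mathbf 1^T$. The rows $m_i$ of $M$ are treated as column vectors. The *weight* of a $0/1$ vector is its number of ones.

The *cost* of a set of $k$ outliers is the minimum, over $r$-dimensional subspaces $U$, of the total squared distance from the other rows to $U$. It equals the sum of the $d-r$ smallest eigenvalues of the Gram matrix $\sum m_im_i^T$ of those rows. The least cost is the optimum $\mathsf{Opt}$ of the problem [6, Proposition 3]. An exact algorithm must return an outlier set of cost $\mathsf{Opt}$. A $(1+\varepsilon)$-approximation must return one of cost at most $(1+\varepsilon)\mathsf{Opt}$.

For $1\le s\le d$, put
$$\ell=\ell(s)=s\log_2(2d/s).$$
There are at most $(ed/s)^s\le 2^{2\ell}$ vectors of weight at most $s$. Note that $\ell(d)=d$.

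**Proposition 1** ([1, Theorem 13.22])**.** *Given $m$ polynomials of degree at most $4$ in $v$ variables, with integer coefficients of at most $b$ bits, one can list all sign vectors that they realize on $\mathbb R^v$ in time $(2m)^{O(v)}b^{O(1)}$.*

### 2.2 Algorithms

The first algorithm is that of [6], with equal rows merged.

**Theorem 1.** *On $0/1$ matrices with rows of weight at most $s$, PCA with Outliers can be solved exactly in time $2^{O(r(d-r)\ell)}n^{O(1)}$.*

*Proof.* Represent $U$ by an orthonormal basis of $U$ or of $U^\perp$, whichever is smaller. This takes at most $2r(d-r)$ variables, and orthonormality is a single equation of degree $4$. For each pair of different rows, the difference of their squared distances to $U$ is a quadratic polynomial.

By Proposition 1, we can list all orderings of the different rows by distance in time $2^{O(r(d-r)\ell)}$. For each ordering, discard the $k$ farthest rows, counting multiplicities and breaking ties arbitrarily. The ordering induced by an optimal subspace gives an optimal set.

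It remains to compare the costs exactly. Each cost is an algebraic integer with at most $2^d$ conjugates. These are sums of eigenvalues of the same Gram matrix, so they lie in $[0,nd]$. The conjugates of a non-zero algebraic integer have a product of absolute value at least $1$. Hence two unequal costs differ by at least $(nd)^{-4^d}$, and it suffices to compute eigenvalues to $2^{O(d)}\log(2n)$ bits. ∎

The second algorithm is a standard grid search around a basis of maximum volume.

**Theorem 2.** *For $0<\varepsilon\le1$, PCA with Outliers on $0/1$ matrices can be $(1+\varepsilon)$-approximated in time $(d/\varepsilon)^{O(rd)}n^{O(1)}$.*

*Proof.* We list subspaces, discard the $k$ farthest rows for each, and return the best result. First list the spans of at most $r$ different rows. This handles the case $\mathsf{Opt}=0$.

Otherwise $(nd)^{-d}\le\mathsf{Opt}\le nd$, since the non-zero eigenvalues of an integer Gram matrix have product at least $1$. Let $U$ be an optimal subspace. For each inlier put $w_i=(\operatorname{dist}(m_i,U)^2+\mathsf{Opt}/n)^{1/2}$, so that $\sum w_i^2\le2\mathsf{Opt}$.

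The vectors $\Pi_Um_i/w_i$ span $U$. Choose $r$ of them that span the largest volume, say those with indices $1,\dots,r$. By Cramer's rule, all the others are combinations of these with coefficients in $[-1,1]$.

Suppose that $\|v_j-\Pi_Um_j\|\le\varepsilon w_j/(5r)$ for $j\le r$. Then every inlier satisfies
$$\operatorname{dist}(m_i,\operatorname{span}(v_1,\dots,v_r))\le\operatorname{dist}(m_i,U)+\varepsilon w_i/5 .$$
The total squared distance is therefore at most $(1+\sqrt2\varepsilon/5)^2\mathsf{Opt}\le(1+\varepsilon)\mathsf{Opt}$.

To find $v_j$, guess $m_j$ among $2^d$ vectors, and guess $w_j$ within a factor of two among $O(d\log(nd))$ values. Since $\|m_j-\Pi_Um_j\|\le w_j$, a grid of $(d/\varepsilon)^{O(d)}$ points around $m_j$ contains a suitable $v_j$. The running time follows from $(\ln n)^r\le r!\,n$. ∎

## 3 ETH lower bound

We use ETH through the following consequence: 3-Coloring of graphs with $\nu$ vertices cannot be solved in time $2^{o(\nu)}$ [9, 3].

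To state lower bounds for each rank separately, we treat the parameters as functions of $d$, defined for all large $d$. We call them *regular* if they are computable in time polynomial in $d$ and the exponent $\kappa(d)$ of the claimed bound satisfies $\kappa(d+1)=O(\kappa(d))$. For example, each of $r=2$, $r=\lfloor d/2\rfloor$ and $r=d-1$ is regular, both with $s=d$ and with constant $s$.

We start with three lemmas. The first is the usual second-order perturbation formula (see [10]). We prove it because we need an error term that depends only on the gap, and not on the spread of the eigenvalues.

**Lemma 1.** *Let $\Gamma$ be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, orthonormal eigenvectors $v_1,\dots,v_d$, and gap $\Delta=\lambda_r-\lambda_{r+1}>0$. Let $E$ be symmetric with $e=\|E\|_F\le\Delta/4$. Let $\Pi_0$ project onto the span of $v_1,\dots,v_r$, and let $\Pi$ maximize $\operatorname{tr}((\Gamma+E)\Pi)$ among orthogonal projectors of rank $r$. Then $\|\Pi-\Pi_0\|_F\le2e/\Delta$, and*
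$$\Big|\operatorname{tr}\big((\Gamma+E)(\Pi-\Pi_0)\big)-\sum_{i\le r<j}\frac{(v_i^TEv_j)^2}{\lambda_i-\lambda_j}\Big|\le\frac{4e^3}{\Delta^2}.$$

*Proof.* Shift $\Gamma$ so that $\lambda_{r+1}=0$, and work in the eigenbasis. Then $\Gamma$ has diagonal blocks $\Gamma_1\succeq\Delta I$ and $\Gamma_2\preceq0$. Write an arbitrary projector of rank $r$ as
$$\Pi'=\begin{pmatrix}I-D_1&Y^T\\Y&D_2\end{pmatrix}.$$
From $\Pi'^2=\Pi'$ we get $D_1\succeq Y^TY$ and $D_2\succeq YY^T$. Also $\operatorname{tr}D_1=\operatorname{tr}D_2=\frac12\|\Pi'-\Pi_0\|_F^2$.

By the optimality of $\Pi$,
$$\tfrac\Delta2\|\Pi-\Pi_0\|_F^2\le\operatorname{tr}(\Gamma(\Pi_0-\Pi))\le e\|\Pi-\Pi_0\|_F,$$
which is the first assertion.

Let $\Sigma$ denote the sum in the statement, so $\Sigma\le e^2/\Delta$. Put $\eta=e/\Delta$ and $Q(Y)=\sum_{i\le r<j}(\lambda_i-\lambda_j)Y_{ji}^2$. The maximum of $2\langle E_{21},Y\rangle-Q(Y)$ is $\Sigma$. It is attained at the matrix $X$ with $X_{ji}=E_{ji}/(\lambda_i-\lambda_j)$, and $\|X\|_F\le\eta$. We have
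$$\operatorname{tr}\big((\Gamma+E)(\Pi'-\Pi_0)\big)=2\langle E_{21},Y\rangle-\operatorname{tr}((\Gamma_1+E_{11})D_1)+\operatorname{tr}((\Gamma_2+E_{22})D_2).\tag{1}$$
The terms with $E_{11}$ and $E_{22}$ total at most $2e\operatorname{tr}D_1\le2\eta\operatorname{tr}(\Gamma_1D_1)$ in absolute value. Hence (1) is at most
$$2\langle E_{21},Y\rangle-(1-2\eta)Q(Y)\le\frac{\Sigma}{1-2\eta}\le\Sigma+4e\eta^2.$$

Conversely, let $\Pi'$ project onto the graph of $X$. Then $I-D_1=(I+X^TX)^{-1}$, $Y=X(I-D_1)$ and $D_2=YX^T$. So $D_1\preceq X^TX$, $D_2\preceq XX^T$ and $\|Y-X\|_F\le\eta^3$. Thus (1) is at least $\Sigma-2e\eta^3-2e\eta^2\ge\Sigma-4e\eta^2$. ∎

The reduction of [6] holds the subspace in place with many copies of long rows. The next lemma lets us do this with distinct $0/1$ rows.

**Lemma 2.** *Let $\Gamma$ be a symmetric integer $d\times d$ matrix whose entries have absolute value at most an integer $H\ge1$. Suppose that $\binom{d-2}{w}>12d^2H$. Then one can construct, in time polynomial in its size, a set of $\binom dw+\binom d{w+2}$ distinct $0/1$ vectors of weight at most $w+2$ whose Gram matrix is $\Gamma+\alpha I+\mu J$, for some integers $\alpha$ and $\mu\ge H$.*

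*Proof.* Identify vectors with subsets of $\{1,\dots,d\}$. Start with all sets of size $w$ or $w+2$. Their Gram matrix is $\alpha_0I+\mu_0J$ with $\mu_0\ge\binom{d-2}{w}$. We use two operations, in which $R$ is a set of size $w$.

* For $i\notin R$, replace $R$ by $R\cup\{i\}$. This adds $1$ to entry $(i,i)$, and to entries $(i,j)$ and $(j,i)$ for $j\in R$.
* For distinct $i,j\notin R$, replace $R$ and $R\cup\{i,j\}$ by $R\cup\{i\}$ and $R\cup\{j\}$. This subtracts $1$ from entries $(i,j)$ and $(j,i)$ and changes nothing else.

Apply the first operation $\Gamma_{ii}+H$ times for each $i$. Each off-diagonal entry grows by some $c_{ij}\in[0,4H]$. Then apply the second operation $c_{ij}+H-\Gamma_{ij}\in[0,6H]$ times for each pair $i<j$. The total change is $\Gamma+2HI-HJ$, as required.

We choose each $R$ so that none of the sets involved has been touched before. There are at most $3d^2H$ operations, and each touches at most four sets. For given indices, a touched set excludes at most one $R$. So a choice always remains. ∎

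The third lemma encodes a coloring in a choice of signs. Grouping vertices into blocks is standard [3, Chapter 14]. Froese, Grillo, Hertrich and Stargalla [7] combine Sidon sets with piecewise linear functions in a related way to prove hardness for zonotopes.

Let $\mathcal F_p$ be the set of vectors in $\{-1,0,1\}^p$ with one or two non-zero entries.

**Lemma 3.** *Let $p,L\ge1$ and $q\ge2$ be integers, let $P=pq3^L$, and let $G$ be a graph with at most $pqL$ vertices. In time $P^{O(1)}$ one can compute an integer $\tau$ and triples $(a_j,b_j,\theta_j)\in\mathcal F_p\times\mathcal F_q\times8\mathbb Z$, for $j=1,\dots,k$, with $k,|\theta_j|\le P^{O(1)}$, such that the following holds. The maximum over $\xi\in[-1,1]^k$ of*
$$\Phi(\xi)=\Big\|\sum_j\xi_ja_jb_j^T\Big\|_F^2+\sum_j\xi_j\theta_j$$
*is attained on $\{-1,1\}^k$. It equals $\tau$ if $G$ is 3-colorable, and it is at most $\tau-1$ otherwise.*

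*Proof.* Partition the vertices into cells $V_{ij}$, for $i\le p$ and $j\le q$, each of size at most $L$. Give every pair consisting of a cell and a 3-coloring of it its own label $x\in\{1,\dots,P\}$. Its *code* is
$$c(x)=\sum_{i=1}^4x^i(4P^4+1)^{i-1}.$$
A sum of at most four codes determines the first four power sums of the labels. By Newton's identities, it determines the multiset of labels.

Let $T=4c(P)+1$. For $a\in\mathcal F_p$ and $b\in\mathcal F_q$, define a set of integers $Z_{ab}\subseteq[-T,T]$ as follows. It contains $-T$ and $T$. For every proper coloring of the union of the cells $V_{ij}$ with $a_ib_j\ne0$, it also contains $\sum a_ib_jc_{ij}$, where $c_{ij}$ is the code of the coloring of $V_{ij}$. For $X\in\mathbb R^{p\times q}$, put
$$\Psi(X)=\sum_{a,b}\operatorname{dist}(a^TXb,Z_{ab})^2.$$

We show that $\Psi$ has a zero exactly when $G$ is 3-colorable. The codes of a proper coloring form a zero.

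Conversely, let $\Psi(X)=0$. Taking unit vectors for $a$ and $b$ shows that each $X_{ij}$ is either a code for $V_{ij}$ or $\pm T$. In particular, it is non-zero. If $|X_{ij}|=T$ and $j'\ne j$, then some $a^TXb$ equals $|X_{ij}|+|X_{ij'}|>T$, which is impossible. So $X$ describes a coloring of $G$.

Any two cells lie in the support of $ab^T$ for some $0/1$ vectors $a\in\mathcal F_p$ and $b\in\mathcal F_q$. For these, $a^TXb$ is a sum of at most four codes and belongs to $Z_{ab}\setminus\{\pm T\}$. Since the sum determines the labels, the coloring is proper on the union of the two cells. Hence it is proper on $G$.

Next, for $Z=\{z_0<\dots<z_m\}$ with $z_0=-T$ and $z_m=T$, we have
$$\operatorname{dist}(x,Z)^2=x^2+T^2-\sum_{i=1}^m(z_i-z_{i-1})\Big|x-\frac{z_{i-1}+z_i}2\Big|.$$
Indeed, after subtracting $x^2$, both sides are continuous and piecewise linear, have the same changes of slope, and agree for large $x$.

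For all $a$, $b$ and consecutive elements $z<z'$ of $Z_{ab}$, list the triple $(a,b,(z+z')/2)$ exactly $z'-z$ times. This gives triples $(a_j,b_j,y_j)$ for $j\le k=2T|\mathcal F_p||\mathcal F_q|$. Put $W=(4p-2)(4q-2)$. Since $\sum_{a\in\mathcal F_p}aa^T=(4p-2)I$,
$$\Psi(X)=W\|X\|_F^2+\frac{kT}2-\max_{\xi\in\{-1,1\}^k}\sum_j\xi_j(a_j^TXb_j-y_j).$$
Set $\theta_j=-4Wy_j$ and $\tau=2WkT$. Minimizing over $X$ for each $\xi$ gives
$$4W\min_X\Psi(X)=\tau-\max_{\xi\in\{-1,1\}^k}\Phi(\xi).$$
This is a non-negative integer, and it is zero exactly when $G$ is 3-colorable. Finally, $\Phi$ is convex, so its maximum on $[-1,1]^k$ is attained at a vertex. ∎

We can now prove the main result.

**Theorem 3.** *There is an absolute constant $s_0$ with the following property. Let $r$ and $s$ be regular, with $2\le r<d$ and $s_0\le s\le d$. Unless ETH fails, PCA with Outliers cannot be solved, or even approximated within a factor $1+2^{-5\ell}$, in time*
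$$2^{o(r(d-r)\ell)}\,n^{O(1)}.$$
*This holds for $0/1$ matrices with distinct rows of weight at most $s$, with $k\le n/100$ and $n\ge2^{\ell/400}$.*

*Proof.* We reduce from 3-Coloring. The matrix will consist of $2k$ *choice rows*, which represent the signs in Lemma 3, and *anchor rows* supplied by Lemma 2.

**Parameters.** If $r\le d/2$, put $\rho=r-1$ and $\sigma=1$. Otherwise put $\rho=d-r$ and $\sigma=-1$. Let
$$q=\lfloor d/50\rfloor,\qquad u=\lfloor\sqrt s/10\rfloor,\qquad w=\lfloor u^2/2\rfloor,$$
and let $\beta$ be the largest odd integer not exceeding $d/(20w)$. If $s_0$ is large, then $s/400\le w\le s/200$ and $w+3\le u^2$. Moreover,
$$\min\Big\{\beta^w,\binom{d-2}w\Big\}\ge(2d/s)^w\ge2^{\ell/400}.\tag{2}$$

If $\rho\ge3$, put $p=\min(\rho-2,q)$ and $\omega=1$. If $\rho\le2$, put $p=1$ and $\omega=u^2$. In both cases $pq=\Omega(r(d-r))$.

Let $L=\lfloor\gamma\ell\rfloor$ for a small constant $\gamma>0$, and let $P=pq3^L$. Note that $d\le100P$. All bounds $P^{O(1)}$ below have absolute exponents, independent of $\gamma$ and $s_0$. We have
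$$P\le d^23^{\gamma\ell},\qquad \ell\ge\min\big(\tfrac{s_0}2\log_2d,\ \sqrt d\big),\qquad d\ge s_0 .$$
So we may choose $\gamma$ small and $s_0$ large enough that each of these bounds is less than $2^{\ell/400}$.

Given a graph $G$ with at most $pqL$ vertices, apply Lemma 3. If $p=1$, we may assume that every $a_j$ equals $1$, by negating both $a_j$ and $b_j$ where necessary.

Let $K=\max(k,\omega\max_j|\theta_j|)$, and let $t$ be the least integer with $\beta^t>2K$. Then $\beta^t\le P^{O(1)}$, and $t\le w$ by (2).

**Choice rows.** Reserve the following disjoint groups of columns.

* There are $p+q+2$ *short registers* of four columns each. A short register stores $1$, $0$ or $-1$ as $1100$, $0000$ or $0011$. The stored value is the inner product with the unit vector $\frac12(1,1,-1,-1)$ on these columns. Denote these unit vectors by $f_0,\dots,f_p$ and $f'_0,\dots,f'_q$.
* There are two *long registers* of $4u^2$ columns each. Every choice row has ones in the first half of each and zeros in the second half. Let $h$ and $h'$ be the unit vectors on these two registers with entries $1/(2u)$ in the first half and $-1/(2u)$ in the second. Each has inner product $u$ with every choice row.
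* There are two *counters*, each made of $t$ blocks of $\beta$ columns. A counter stores an integer in $[-K,K]$ in base $\beta$, with digits from $-(\beta-1)/2$ to $(\beta-1)/2$. It has a single one in each block, in the column of the digit. Let $g$ be the vector on the first counter with entry $i\beta^j$ in the column of digit $i$ in block $j$, for $0\le j<t$. The inner product with $g$ is the stored integer.

These groups take at most $0.34d+8$ columns, so more than $d/2+1$ columns are *unused*. Choice rows are zero there. The vectors $f_i,f'_j,h,h',g$ are orthogonal to one another and to $\mathbf 1$.

For $j\le k$ we create two rows $m_j^+$ and $m_j^-$. The row $m_j^\pm$ stores

* $(2-\|a_j\|^2,\ a_j)$ in the registers $f_0,\dots,f_p$;
* $(2-\|b_j\|^2,\ \pm b_j)$ in the registers $f'_0,\dots,f'_q$;
* $\pm\omega\theta_j$ in the first counter and $\pm j$ in the second.

These $2k$ rows are distinct. Each has exactly two non-zero registers in each of the two families. So they all have the same weight $8+4u^2+2t\le s$.

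**The reference subspace.** We define an orthogonal decomposition
$$\mathbb R^d=\operatorname{span}(\mathbf 1)\oplus A\oplus A'\oplus B\oplus B',\qquad\dim(A\oplus A')=\rho .$$
Let $O_z$ denote the $z$-dimensional space of vectors with sum zero that are supported on $z+1$ fixed unused columns.

* If $\rho\ge3$, let $A=\operatorname{span}(f_1,\dots,f_p)$ and $A'=\operatorname{span}(f_0,h)\oplus O_z$, with $z=\rho-p-2$.
* If $\rho\le2$, let $A=\operatorname{span}(h)$ and $A'=O_z$, with $z=\rho-1$.

Let $B=\operatorname{span}(f'_1,\dots,f'_q)$, and let $B'$ be the remaining orthogonal complement. It contains $g$ and $h'$. Put
$$U_0=\begin{cases}\operatorname{span}(\mathbf 1)\oplus A\oplus A'&\text{if }\sigma=1,\\ \operatorname{span}(\mathbf 1)\oplus B\oplus B'&\text{if }\sigma=-1.\end{cases}$$
In both cases $\dim U_0=r$. Write $\Pi_0=\Pi_{U_0}$.

All choice rows have the same weight, and their projections onto $A\oplus A'$ have the same length. Hence they all have the same squared distance $D$ from $U_0$. One of $h$ and $h'$ is orthogonal to $U_0$, so $D\ge u^2\ge w+3$.

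**Anchor rows.** Let $N\le P^{O(1)}$ be a sufficiently large multiple of $4u^2d(z+1)$. Specifically, the estimates below involve quantities $P^{O(1)}/N$ whose numerators do not depend on $N$. We take $N\ge k$ large enough that all of them are less than $1/4$.

Put $\delta=2N^5$ if $\rho\ge3$, and $\delta=N^5$ otherwise. Define
$$\Gamma_0=\sigma\big(N^5\Pi_{A'}-N^4\Pi_B-N^5\Pi_{B'}\big),\qquad\Theta=\frac{\delta}{2uN^4}\,(hg^T+gh^T).$$
Both matrices are integral by the divisibility of $N$. We have $\|\Theta\|_F\le2N\|g\|\le NP^{O(1)}$, and the entries of $\Gamma_0+\Theta$ are at most $H=N^6$ in absolute value.

By (2), Lemma 2 applies. It gives anchor rows with Gram matrix $\Gamma+\Theta$, where
$$\Gamma=\Gamma_0+\alpha I+\mu J,\qquad\mu\ge N^6 .$$

The matrix $M$ consists of the anchor rows and the choice rows, and the number of outliers is $k$. The two kinds of rows have different weights, so all rows are distinct. Also $2^{\ell/400}\le n\le2^{2\ell}$ and $n>12d^2N^6\ge100k$. The construction takes time $2^{O(\ell)}$.

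The matrix $\Gamma$ acts as a scalar on each of the five summands, and its top $r$ eigenvectors span $U_0$. Consider two summands, one in $U_0$ and the other in $U_0^\perp$. Their eigenvalues differ by exactly $N^4$ for the pair $\{A,B\}$, and by at least $N^5$ for every other pair. The vectors $h$ and $g$ lie on opposite sides, and their eigenvalues differ by $\delta$.

Whichever $k$ rows are discarded, the remaining rows have Gram matrix $\Gamma+E'$ with
$$\|E'\|_F\le\|\Theta\|_F+3kd\le NP^{O(1)}.\tag{3}$$
So Lemma 1 applies with $\Delta=N^4$.

**Claim 1.** *An optimal set of $k$ outliers contains no anchor row.*

*Proof.* Let $U$ be the best subspace for an optimal set. By Lemma 1 and (3), $\|\Pi_U-\Pi_0\|_F<1/(2d)$. Thus every choice row has squared distance more than $D-\frac12>w+2$ from $U$. An anchor row has squared length at most $w+2$. If one were discarded, exchanging it with a retained choice row would lower the cost. ∎

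Now retain all anchor rows and any $k$ choice rows. Let $\xi_j\in\{-1,0,1\}$ be the indicator that $m_j^+$ is retained, minus the indicator that $m_j^-$ is retained. Every vector in $\{-1,1\}^k$ arises in this way.

**Claim 2.** *There is a rational number $C_0$, independent of the choice and computable in time $2^{O(\ell)}$, such that the cost differs from $C_0-\omega N^{-4}\Phi(\xi)$ by at most $N^{-4}/4$.*

*Proof.* Let $E$ be the Gram matrix of the retained choice rows, so that $E'=\Theta+E$. By the definition of these rows,
$$\operatorname{tr}((I-\Pi_0)E)=kD,\qquad\|\Pi_AE\Pi_B\|_F^2=\omega\Big\|\sum_j\xi_ja_jb_j^T\Big\|_F^2,\qquad h^TEg=u\omega\sum_j\xi_j\theta_j .$$
Also $\operatorname{tr}((I-\Pi_0)\Theta)=0$. By Lemma 1 and (3), the cost is
$$\operatorname{tr}((I-\Pi_0)\Gamma)+kD-\Sigma$$
up to an error $P^{O(1)}N^{-5}$, where $\Sigma$ is the sum in that lemma for the perturbation $\Theta+E$.

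Evaluate $\Sigma$ in an eigenbasis that respects the decomposition and contains $h$ and $g/\|g\|$. The matrix $\Theta$ affects only the term of this one pair, and that term is
$$\frac1\delta\Big(\frac{h^TEg}{\|g\|}+\frac{\delta\|g\|}{2uN^4}\Big)^2=\frac{(h^TEg)^2}{\delta\|g\|^2}+\frac{h^TEg}{uN^4}+\frac{\delta\|g\|^2}{4u^2N^8}.$$
The pairs from $A$ and $B$ contribute $N^{-4}\|\Pi_AE\Pi_B\|_F^2$. All other pairs, together with the first term on the right, contribute at most $\|E\|_F^2/N^5\le P^{O(1)}N^{-5}$. Hence
$$\Sigma=\omega N^{-4}\Phi(\xi)+\frac{\delta\|g\|^2}{4u^2N^8}$$
up to an error $P^{O(1)}N^{-5}$. The claim follows from the choice of $N$, with
$$C_0=\operatorname{tr}((I-\Pi_0)\Gamma)+kD-\frac{\delta\|g\|^2}{4u^2N^8}.\qquad∎$$

Put $D^*=C_0-(\omega\tau-\frac14)N^{-4}$. By Lemma 3 and the two claims,

* if $G$ is 3-colorable, then $\mathsf{Opt}\le D^*$;
* otherwise $\mathsf{Opt}\ge D^*+N^{-4}/2\ge D^*+2^{-\ell}$.

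Since $\mathsf{Opt}\le nd\le2^{3\ell}$, a $(1+2^{-5\ell})$-approximation has additive error at most $2^{-2\ell}$. Evaluating the cost of its output to $O(\ell)$ bits therefore decides whether $G$ is 3-colorable.

Finally, let $\kappa(d)=r(d-r)\ell$. The reduction accepts graphs with up to $c\kappa(d)$ vertices, for an absolute constant $c>0$. Given a graph with $\nu$ vertices, take the least admissible $d$ with $c\kappa(d)\ge\nu$. By regularity, $\kappa(d)=O(\nu)$. Also $\ell\le\kappa(d)/(d-1)=o(\nu)$. An algorithm as in the statement would thus solve 3-Coloring in time $2^{o(\nu)}$, contradicting ETH. ∎

The construction spends one dimension of $U_0$ on the vector $\mathbf 1$, which is why it needs $r\ge2$. If rows may repeat, this vector can also play the role of $h$.

**Theorem 4.** *Unless ETH fails, PCA with Outliers with $r=1$ cannot be solved in time $2^{o(d^2)}n^{O(1)}$ on $0/1$ matrices with repeated rows allowed.*

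*Proof.* We describe the changes to the previous proof. A zero column does not affect the optimum, so assume that $d$ is even. Apply Lemma 3 with $p=1$, $q=\lfloor d/50\rfloor$ and $L=\lfloor\gamma d\rfloor$, and make all $a_j$ equal to $1$. Put $h=\mathbf 1/\sqrt d$, $u=\sqrt d/2$ and $\omega=u^2$.

Split the columns into consecutive pairs. The first $2q$ pairs form short registers $f'_1,\dots,f'_q$. The row $m_j^\pm$ stores $\pm b_j$ there, with $0$ now written as $1010$. Every other pair holds $10$ or $01$.

Let $g$ have entries $(2^i,-2^i)$ on the next $t$ pairs, for $0\le i<t$. Inner products with $g$ represent all odd integers of absolute value less than $2^t$. Since $8$ divides $\theta_j$, we can arrange that
$$g^Tm_j^\pm=\pm\omega\theta_j+1 .$$
This needs $t=O(\log P)$ pairs, which are available if $\gamma$ is small. The remaining pairs hold $10$.

Let $\mathcal C$ be the space of vectors that are constant on each pair. Put
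$$U_0=A=\operatorname{span}(h),\qquad B=\mathcal C\cap h^\perp,\qquad B'=\mathcal C^\perp .$$
Every choice row has inner product $u$ with $h$ and squared distance $D=d/4$ from $U_0$. The projection of $m_j^\pm$ onto $B$ is $\pm\sum_i(b_j)_if'_i$.

Take $N\le P^{O(1)}$ to be a sufficiently large multiple of $d$, and let $\delta=N^5$. Define $\Theta$ as before, and put
$$\Gamma_0=-N^4\Pi_B-N^5\Pi_{B'}=-N^5I+(N^5-N^4)\Pi_{\mathcal C}+N^4J/d .$$
The matrix $\Gamma_0+\Theta$ is integral. Its off-diagonal entries are positive, because $\|\Theta\|_F<N^4/d$.

As anchor rows, take $(\Gamma_0+\Theta)_{ij}$ copies of $e_i+e_j$ for each $i<j$. Then add copies of the vectors $e_i$ until the Gram matrix is $\Gamma_0+\Theta+\alpha I$ for some $\alpha$. This uses $P^{O(1)}=2^{O(d)}$ rows, each of squared length at most $2<D-\frac12$.

Claims 1 and 2 now hold with $\Gamma=\Gamma_0+\alpha I$ and the same proofs. The added $1$ in $g^Tm_j^\pm$ only changes $C_0$ by $-kN^{-4}$. The reduction accepts graphs with $\Omega(d^2)$ vertices and takes time $2^{O(d)}$, which proves the theorem. ∎

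Taking $r=\lfloor d/2\rfloor$ and $s=d$ in Theorems 1 and 3 gives the bound in the title. The hard instances then have $2^{d/400}\le n\le2^d$, so the bound can also be expressed in terms of $n$.

**Corollary 1.** *On sets of distinct points in $\{0,1\}^d$, PCA with Outliers can be solved in time $2^{O(d^3)}$ and, unless ETH fails, not in time $2^{o(d^3)}$. Restricted further to $d\le400\log_2n$, it can be solved in time $n^{O(\log^2n)}$ and, unless ETH fails, not in time $n^{o(\log^2n)}$.*

Choosing $s$ according to the accuracy shows that Theorem 2 is also optimal for small $\varepsilon$.

**Corollary 2.** *Let $r$ and $\varepsilon$ be regular, with $2\le r\le d/2$ and $2^{-d}\le\varepsilon\le d^{-5s_0}$. On $0/1$ matrices, PCA with Outliers can be $(1+\varepsilon)$-approximated in time $(1/\varepsilon)^{O(rd)}n^{O(1)}$ and, unless ETH fails, not in time $(1/\varepsilon)^{o(rd)}n^{O(1)}$.*

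*Proof.* The upper bound is Theorem 2. For the lower bound, let $s\le d$ be the largest integer with $5\ell(s)\le\log_2(1/\varepsilon)$. The range of $\varepsilon$ gives $s_0\le s<d$. Since $\ell(s+1)\le2\ell(s)$, we have $\ell(s)\ge\frac1{10}\log_2(1/\varepsilon)$. Now apply Theorem 3. ∎
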